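# Sign-In from Every Quadrant: Exact Recovery of a ReLU Neuron with a Common Scaling and Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse networks trained from scratch often keep parameter signs that they ought to change. The Sign-In reparameterization of Gadhikar et al. (2025) was designed to correct such signs. Its guarantee, however, concerns a neuron with one input, needs a different scaling in each layer, and covers two of the four initial sign patterns. We prove that from two inputs on, Sign-In solves all four patterns with one common scaling. In dimension $d$, it recovers the teacher exactly and exponentially fast from $O(d)$ Gaussian samples. This holds for the nonsmooth Riemannian gradient flow and for the discrete algorithm with any schedule of scaling resets. For the population loss, we characterize exactly the initializations from which a wrong outer sign is corrected. We also show that the sample size must grow polynomially as the initialization shrinks.

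## 1 Introduction

Training a network under a fixed sparse mask saves memory and computation, but tends to cost accuracy. Parameter signs account for much of this loss. Dense training corrects many of them early, while sparse training has difficulty doing so (Gadhikar and Burkholz, 2024). Gadhikar et al. (2025) therefore proposed Sign-In, which trains each weight as a product of two factors whose relative size is set by a scaling $\beta$.

Their main theorem concerns the student $a\sigma(w_1z)$ with a single input and a balanced initialization. If the outer scaling $\beta_1$ exceeds the inner scaling $\beta_2$, the student learns the teacher when $w_1$ starts positive, whatever the sign of $a$. It fails when $w_1$ starts negative. In practice, neurons have several inputs and all layers share one scaling. For this case the authors report simulations in which all four sign patterns are solved, and they attribute the effect to a broken balance between the layers. They give no proof, which leaves the question:

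*Does Sign-In with a common scaling correct every sign pattern, and how much data does it need?*

We show that it does, and that a sample size linear in the dimension suffices (Table 1). A conservation law allows $a$ to cross zero, but does not force it to. While $a$ is negative, training turns the inner weights away from the teacher, and this weakens the signal that pushes $a$ upward. The population flow can end at a degenerate saddle. On a finite sample, the signal vanishes on a whole cone of directions. Our main step is to use $a$ in place of time. The approach to the saddle then becomes a Lipschitz differential equation on a bounded interval, with constants independent of the dimension. This identifies the failing initializations and controls the sampling error for the others.

| Initial signs of $(a,w_1)$ | $(+,+)$ | $(-,+)$ | $(+,-)$ | $(-,-)$ | Source |
|---|---|---|---|---|---|
| $d=1$, gradient flow | ✓ | ✗ | ✗ | ✗ | Gadhikar and Burkholz (2024) |
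| $d=1$, Sign-In, $\beta_1>\beta_2$ | ✓ | ✓ | ✗ | ✗ | Gadhikar et al. (2025) |
| $d\ge2$, Sign-In, $\beta_1\ge\beta_2$ | ✓ | ✓ | ✓ | ✓ | Corollary 4.3 |

*Table 1: Proven recovery of the teacher $\sigma(z_1)$ from a random balanced initialization.*

**Contributions**

1) For every dimension and teacher, we prove exact recovery from $O(d)$ samples under a condition on the initialization (Theorem 4.1). For a wrong outer sign and the population loss, the condition is also necessary (Theorem 4.2).
2) We show that random balanced initializations meet this condition in all four quadrants, with a common scaling (Corollary 4.3).
3) We extend the guarantee to the discrete Sign-In algorithm, with a step size independent of the dimension (Theorem 4.4).
4) We prove polynomial upper and lower bounds on the number of samples needed at small initialization (Theorem 4.5).

## 2 Related Work

**Sign learning** Gadhikar and Burkholz (2024) used the single neuron to study signs in pruning, and showed that balanced gradient flow cannot change the outer sign. Theorem 5.2 of Gadhikar et al. (2025) is the result we improve. Jacobs et al. (2026) prove an analogous one-input statement for their optimizer HAM. Our results on flows cover HAM as well.

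**Balance equations** Gradient flow conserves differences of squared layer norms (Du et al., 2018). Nurisso et al. (2024) show that the sign of this difference can forbid a flip of an outer weight. Non-Euclidean conservation laws appear in Marcotte et al. (2024), and the law we use is an instance of Lemma 3.1 of Jacobs and Montúfar (2026). Adnan et al. (2026) use such a law to decide whether a flip is possible for HAM with batch normalization. We prove that the flip takes place and that recovery follows.

**Learning one neuron** With the outer weight fixed, Soltanolkotabi (2017) obtains recovery from a linear number of samples, and Yehudai and Shamir (2020) analyze general input distributions. Our final phase uses a correlation inequality from the latter work. It also uses the idea of Vardi et al. (2021) that a student which beats the zero predictor has escaped the bad region. Tinaz et al. (2026) train both layers of a two-neuron network on a linear target. Sandbrink et al. (2026) find global convergence for one neuron with infinite data when the outer weight is kept at its optimal value. In their finite-sample simulations of gradient flow, no run with a wrong outer sign succeeds.

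**Uniform concentration** Our good event is a version of the weight distribution condition of Hand and Voroninski (2018), established at linear sample size by Daskalakis et al. (2020). We include a short proof that covers all subgradients.

## 3 Sign-In and Its Balance Equation

**Single neuron setting** Let $z_1,\dots,z_n$ be independent $\mathcal N(0,I_d)$ inputs with labels $y_i=\sigma(v^\top z_i)$, where $\sigma$ is the ReLU and $v$ is a unit vector. Gadhikar et al. (2025) take $v=e_1$. A masked neuron that retains the support of $v$ poses the same problem, with $d$ the number of retained inputs. The student has parameters $\theta=(a,w)$ and loss
$$L(a,w)=\frac1{2n}\sum_{i=1}^n\big(a\sigma(w^\top z_i)-y_i\big)^2 .$$
We write $r=\|w\|$, and $L_0=L(0,0)$ for the loss of the zero predictor. An initialization is *balanced* if $|a_0|=\|w_0\|$. The student *recovers the teacher* if $\theta_t$ converges to a point with $a>0$ and $aw=v$. The population loss, in which averages become expectations, is denoted by $n=\infty$.

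**The flow** Sign-In writes each weight as $\vartheta=m\omega$. We normalize the scaling as $m^2-\omega^2=2\sqrt\beta$. Up to a factor two in time, gradient flow on the factors multiplies the gradient in $\vartheta$ by $\sqrt{\vartheta^2+\beta}$ (Li et al., 2022). We therefore study
$$\dot a=-p(a)\,w^\top g,\qquad \dot w=-a\,D(w)\,g,\qquad g=\frac1n\sum_{i=1}^n\xi_i\big(a\sigma(w^\top z_i)-y_i\big)z_i, \tag{1}$$
where $D(w)=\operatorname{diag}(q(w_1),\dots,q(w_d))$. Here $\xi_i=1$ if $w^\top z_i>0$, $\xi_i=0$ if $w^\top z_i<0$, and $\xi_i\in[0,1]$ is arbitrary otherwise.

Throughout, $p$ and $q$ are even, positive, Lipschitz, and nondecreasing on $[0,\infty)$. Sign-In has $p(s)=\sqrt{s^2+\beta_1}$ and $q(s)=\sqrt{s^2+\beta_2}$ with $\beta_1,\beta_2>0$. HAM uses functions of the form $1+\alpha|s|$.

A *solution* is a maximal, locally absolutely continuous curve that satisfies (1) at almost every time, for some choice of the $\xi_i$. Solutions exist because the right side is upper semicontinuous with compact convex values (Filippov, 1988, §7). Our statements hold for all of them.

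**The imbalance** Define
$$P(a)=\int_0^a\frac{s\,ds}{p(s)},\qquad R(w)=\sum_{j=1}^d\int_0^{w_j}\frac{s\,ds}{q(s)},\qquad Q=R(w)-P(a).$$
For Sign-In,
$$Q=\sum_j\Big(\sqrt{w_j^2+\beta_2}-\sqrt{\beta_2}\Big)-\Big(\sqrt{a^2+\beta_1}-\sqrt{\beta_1}\Big).$$

**Lemma 3.1.** *Along every solution, $Q$ is constant and $\dot L=-p(a)(w^\top g)^2-a^2g^\top D(w)g$ almost everywhere.*

Proof. Both $P(a_t)$ and $R(w_t)$ have derivative $-a\,w^\top g$. At almost every time at which $w^\top z_i=0$, we also have $\dot w^\top z_i=0$. Hence $\frac{d}{dt}\sigma(w^\top z_i)=\xi_i\dot w^\top z_i$ almost everywhere, which gives the formula for $\dot L$. $\square$

At a balanced point, a change of variables gives
$$Q=\sum_j w_j^2\int_0^1\Big(\frac{s}{q(sw_j)}-\frac{s}{p(sr)}\Big)ds. \tag{2}$$
For Sign-In with $d=1$ and $w\ne0$, this is positive exactly when $\beta_1>\beta_2$. If $w$ has two nonzero entries, then $|w_j|<r$ for all $j$, and $\beta_1=\beta_2$ already gives $Q>0$. A second input thus has the same effect on $Q$ as a larger outer scaling.

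## 4 Sign Learning in Every Dimension

**Recovery** Once $a_0$ and $Q>0$ are given, $w_0$ lies on the surface $\{w:R(w)=Q+P(a_0)\}$, which is a topological sphere. Only one point of this surface has to be avoided.

**Theorem 4.1 (Sign-In recovers the teacher from $O(d)$ samples).** *Let $d\ge1$ and let $v$ be any unit vector. For every $a\in\mathbb R$ and $Q>0$ there is a point $w^\dagger(a,Q)$, independent of the data and satisfying $R(w^\dagger)=Q+P(a)$, such that the following holds.*

*For every $M\ge1$ there are $c,C>0$ that depend only on $p,q,M$. Let $\delta\in(0,1]$ and $n\ge C\delta^{-7}d$. With probability at least $1-Ce^{-c\delta^7n}$, simultaneously for all initializations with*
$$|a_0|,\|w_0\|\le M,\qquad Q\ge1/M,\qquad \|w_0-w^\dagger(a_0,Q)\|\ge\delta, \tag{3}$$
*every solution of (1) recovers the teacher. Moreover, for all $t\ge t_0:=C\log(2/\delta)$,*
$$a_t>0\qquad\text{and}\qquad\|\theta_t-\theta_\infty\|\le C\delta^{-12}e^{-c\delta^{12}(t-t_0)}.$$
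*For $n=\infty$ the conclusion holds deterministically. If $v=e_1$, then $w^\dagger$ is a negative multiple of $e_1$.*

Proof. See Appendices A and B. The argument has four steps. a) The conservation law keeps $w$ away from zero, and $|a|$ shrinks exponentially until it is small or the student beats the zero predictor. b) With $a$ as the clock, the distance to $w^\dagger$ shrinks by at most a constant factor, up to sampling error. c) The student therefore retains enough correlation with the labels to drive $a$ to a positive value and the loss below $L_0$. d) Below $L_0$, a Polyak–Łojasiewicz inequality holds.

**The exact basin** Neither $Q>0$ nor the exclusion of $w^\dagger$ can be dropped.

**Theorem 4.2 (When a wrong sign is corrected).** *If $a_0<0$ and $Q\le0$, then $a_t<0$ and $L(\theta_t)\ge L_0$ at all times, for every data set. If $n=\infty$, $Q>0$ and $w_0=w^\dagger(a_0,Q)$, then the student converges to the zero function. Consequently, for $n=\infty$ and $a_0<0$,*
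$$\text{the teacher is recovered}\iff Q>0\ \text{ and }\ w_0\ne w^\dagger(a_0,Q).$$

Proof. If $Q\le0$, then $R(w)\le P(a)$. On any compact time interval this gives $r\le K|a|$ for some $K$, and hence $|\dot a|\le K'|a|$. So $a$ never reaches zero. A nonpositive prediction of nonnegative labels has loss at least $L_0$. The second claim is part of Lemma B.2. The equivalence then follows from Theorem 4.1. $\square$

**Remark.** For $d=1$ and $v=1$, the surface has two points and $w^\dagger$ is the negative one. This explains both halves of Theorem 5.2 of Gadhikar et al. (2025). Their probability $1-2^{-n}$ also follows from Lemma 3.1. If some $z_i>0$, then $L$ is a positive multiple of $(aw-1)^2$ on $w>0$. As $Q>0$ bounds $w$ away from zero, $\dot L\le-cL$ for a data-dependent $c>0$.

**All four quadrants** We next verify (3) for a random balanced initialization.

**Corollary 4.3 (A common scaling solves every sign pattern).** *Suppose that $p\ge q$ and that $q$ is strictly increasing on $[0,\infty)$, as for Sign-In with $\beta_1\ge\beta_2$. Let $d\ge3$ with $v$ arbitrary, or $d=2$ with $v=e_1$. Fix $r_0>0$, $a_0\in\{\pm r_0\}$ and $\zeta\in(0,1)$, and draw $w_0$ uniformly from the sphere of radius $r_0$.*

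*There are $c,C>0$, depending only on $p,q,r_0,\zeta$, such that for $n\ge Cd$ the following has probability at least $1-\zeta^d-Ce^{-cn}$. Every solution recovers the teacher, has $a_t>0$ for $t\ge C$, and satisfies $\|a_tw_t-v\|\le Ce^{-ct}$. The same is true conditionally on either sign of $w_{0,1}$.*

Proof. See Appendix C.

One extra input therefore suffices for the sparse teacher. This is consistent with the impossibility result of Gadhikar et al. (2025, Theorem 5.4) for $d=1$, because $w_1$ can now cross zero while $w\ne0$. For general teachers the order $d$ is optimal, since fewer than $d-1$ labels almost surely do not determine $v$.

**The discrete algorithm** Now run full-batch gradient descent on the factors $(m,\omega)$, with learning rate $\lambda/2$ and no weight decay. Between steps, the algorithm may reset $m^2-\omega^2$ to its initial value while keeping $m\omega$ fixed.

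**Theorem 4.4 (Sign-In with finite steps and resets).** *There are $\lambda_0,c,C>0$, depending only on $\beta_1,\beta_2,M,\delta$, such that for $n\ge Cd$ the following has probability at least $1-Ce^{-cn}$. For every initialization satisfying (3), every $\lambda\in(0,\lambda_0]$ and every reset schedule,*
$$\|a_kw_k-v\|\le Ce^{-c\lambda k}\ \text{ for all }k,\qquad a_k>0\ \text{ for }k\ge C/\lambda .$$

Proof. See Appendix D.

The proof of Corollary 4.3 only verifies (3), so the corollary carries over to this algorithm.

**Small initialization** With a common scaling, a balanced initialization of small norm $r_0$ has $Q=O(r_0^4)$. The next result shows that the cost in samples is polynomial.

**Theorem 4.5 (The cost of a small imbalance).** *Let $v=e_1$ and $d\ge2$.*

*(a) There are $c,C>0$, depending only on $p,q,M$, such that for $\delta\in(0,1]$ and $n\ge C\delta^{-C}d$ the following has probability at least $1-Ce^{-c\delta^Cn}$. The teacher is recovered whenever $|a_0|,\|w_0\|\le M$, $Q\ge\delta$, and $w_0$ has distance at least $\delta$ from the ray $\{-se_1:s\ge0\}$.*

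*(b) Consider Sign-In with $\beta_1=\beta_2=\beta$. There are $c,C>0$, depending only on $\beta$, such that for finite $n\ge Cd$ the following has probability at least $0.9$. If $\tau\in(0,1]$ and a balanced initialization has $a_0=-r_0$, $w_{0,1}\le-\tau r_0$ and $0<r_0\le c\tau n^{-3}$, then $a_t<0$ for all $t$.*

Proof. See Appendix E.

For example, $w_0=r_0(e_2-e_1)/\sqrt2$ with $a_0=-r_0$ satisfies (a) with $\delta\asymp r_0^4$. By (b), the factor $\delta^{-C}$ cannot be replaced by $o(\delta^{-1/12})$. A success probability that is uniform in the initialization scale, such as $1-2^{-n}$, is therefore impossible in the setting of Corollary 4.3.

## 5 Conclusion

For a neuron with several inputs, Sign-In needs no layerwise tuning. A common scaling turns a generic balanced initialization into one with positive imbalance, and $O(d)$ samples then suffice to correct both signs and recover the teacher. Very small initializations weaken this mechanism and require more data.

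Our analysis is limited to one neuron, Gaussian inputs and noiseless labels. It does not treat $a_0\ge0$ with $Q\le0$, where no outer flip is needed, and the exponents in Theorems 4.1 and 4.5 are not optimized. Sign learning among interacting neurons remains open.

## A A Criterion for Recovery

In this appendix, $c,C>0$ depend only on $p$, $q$ and the bound $M$ on $|a_0|$ and $\|w_0\|$, and may change from line to line. We assume $Q>0$ and track its size through $\mu=\min\{1,\sqrt Q\}$.

**Notation** Put
$$\hat S=\frac1n\sum_i\xi_iz_iz_i^\top,\qquad \hat T=\frac1n\sum_i\xi_i\mathbf 1[v^\top z_i>0]\,z_iz_i^\top,$$
$$\hat A=w^\top\hat Sw=\frac1n\sum_i\sigma(w^\top z_i)^2,\qquad \hat B=w^\top\hat Tv=\frac1n\sum_iy_i\sigma(w^\top z_i)\ge0.$$
Then
$$g=a\hat Sw-\hat Tv,\qquad \dot a=p(a)(\hat B-a\hat A),\qquad L-L_0=\tfrac12a^2\hat A-a\hat B. \tag{4}$$
In particular, $a_t$ is continuously differentiable.

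**Population quantities** These carry no hat. For $w\ne0$, let $\phi\in[0,\pi]$ be the angle between $w$ and $-v$. Integration in polar coordinates gives the standard formulas $S=I/2$, $A=r^2/2$ and
$$Tv=\frac{\phi\,v+\sin\phi\;w/r}{2\pi},\qquad B=r\psi(\phi),\qquad \lambda_{\min}(T)=\frac{\phi-\sin\phi}{2\pi}, \tag{5}$$
where $\psi(\phi)=(\sin\phi-\phi\cos\phi)/(2\pi)$.

On $[0,\pi]$, both $\psi(\phi)$ and $\phi-\sin\phi$ lie between constant multiples of $\phi^3$, and $0\le\psi'(\phi)\le\phi^2$. It follows that $\sqrt\psi$ is Lipschitz and that
$$\lambda_{\min}(T)\ge cB/r,\qquad \|Tv\|^2=\psi^2+\psi'^2\le CB/r. \tag{6}$$

**The good event** For $\varepsilon\le1/4$, let $E_\varepsilon$ be the event that $\|\frac1n\sum_iz_iz_i^\top\|\le2$ and that
$$\|\hat S-I/2\|\le\varepsilon,\qquad\|\hat T-T\|\le\varepsilon$$
for all $w\ne0$ and all admissible $\xi$. For $n=\infty$ these bounds hold with $\varepsilon=0$.

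**Lemma A.1.** *Let $\varepsilon\in(0,1/4]$ and $\bar\varepsilon=\varepsilon/\log(1/\varepsilon)$. If $n\ge Cd/\bar\varepsilon^2$, then $\mathbb P(E_\varepsilon)\ge1-Ce^{-cn\bar\varepsilon^2}$, with absolute constants.*

Proof. Write $\mathbb E_n$ for the sample mean. We use two standard facts (Vershynin, 2018, Theorems 4.6.1 and 8.3.23, the latter combined with the bounded differences inequality). If $s\le1$ and $n\ge Cd/s^2$, then with probability at least $1-Ce^{-cns^2}$:

- $\|\mathbb E_nzz^\top-I\|\le s$;
- empirical and true probabilities differ by at most $s$ throughout a given class of sets of VC dimension $O(d)$.

Let $W$ range over intersections of at most two open or closed half-spaces, including $W=\mathbb R^d$, and let $x$ range over unit vectors. The sets $W\cap\{(x^\top z)^2>t\}$ are Boolean combinations of four half-spaces, so they have VC dimension $O(d)$. Integrating over $t\in[0,K]$ gives
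$$\big|(\mathbb E_n-\mathbb E)\,\mathbf 1_W\min\{(x^\top z)^2,K\}\big|\le Ks.$$
The remainder $((x^\top z)^2-K)_+$ has expectation at most $4e^{-K/2}$. By the covariance bound and the case $W=\mathbb R^d$, its sample mean is at most $4e^{-K/2}+(K+1)s$. Thus
$$\big|(\mathbb E_n-\mathbb E)\,\mathbf 1_W(x^\top z)^2\big|\le(2K+1)s+4e^{-K/2}.$$
The right side equals $\varepsilon$ for $K=2\log(8/\varepsilon)$ and $s=\varepsilon/(4K+2)$. Finally, $\mathbf 1[w^\top z_i>0]\le\xi_i\le\mathbf 1[w^\top z_i\ge0]$. Each of $x^\top\hat Sx$ and $x^\top\hat Tx$ therefore lies between two such sample means with the same expectation. $\square$

For the rest of this appendix we work on $E_\varepsilon$.

**Lemma A.2.** *Every solution exists for all time and satisfies*
$$|a|,r\le C,\qquad r^2\ge c(\mu^2+a^2),\qquad \|g\|\le2\sqrt L\le C.$$
*Moreover, $r^2/4\le\hat A\le r^2$, and $\hat B$ is $2$-Lipschitz in $w$.*

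Proof. The bounds on $\hat A$ are immediate and give $L_0\le1/2$. Cauchy–Schwarz gives the claims on $g$ and $\hat B$. Since $L$ does not increase,
$$|a|r/2\le|a|\hat A^{1/2}\le\sqrt{2L}+\sqrt{2L_0}\le C.$$
So at each time, one of $|a|$ and $r$ is at most $C$. Monotonicity of $p$ and $q$ gives
$$\frac{r^2}{2q(r)}\le R(w)\le\frac{r^2}{2q(0)},\qquad \frac{a^2}{2p(a)}\le P(a)\le\frac{a^2}{2p(0)}. \tag{7}$$
The lower bounds tend to infinity because $p$ and $q$ are Lipschitz. As $R-P=Q\in(0,C]$, a bound on one of $|a|$ and $r$ bounds the other. Bounded solutions extend to all times. Lastly, $r^2\ge2q(0)(Q+P(a))\ge c(\mu^2+a^2)$. $\square$

**Lemma A.3 (Below the zero predictor).** *Suppose that $L(\theta_{t_2})\le L_0-\Delta^2$ with $\Delta>0$, and that $\varepsilon\le c\Delta$. Then the teacher is recovered, and for $t\ge t_2$,*
$$a_t>0,\qquad\|\theta_t-\theta_\infty\|\le C\Delta^{-4}e^{-c\Delta^4(t-t_2)}.$$

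Proof. For $t\ge t_2$, (4) gives
$$a\hat B\ge\Delta^2+\tfrac12a^2\hat A\ge|a|\Delta\sqrt{2\hat A}.$$
Hence $a\ge c\Delta^2$ and $\hat B/r\ge\Delta/\sqrt2$. By (6), $\lambda_{\min}(\hat T)\ge c\hat B/r-C\varepsilon\ge c\hat B/r$.

Let $u=aw$ and $e=u-v$. Then
$$g^\top e=\frac1n\sum_i\xi_i(u^\top z_i-y_i)\,e^\top z_i\ \ge\ e^\top\hat Te. \tag{8}$$
Indeed, a term with $v^\top z_i>0$ equals $\xi_i(e^\top z_i)^2$. Every other term is nonnegative, because $\xi_i>0$ implies $u^\top z_i\ge0$.

It follows that $a\|g\|\ge c(a\hat B/r)\|e\|\ge c\Delta^2\|e\|$. Since $a>0$ and $\sigma$ is $1$-Lipschitz, we also have $L\le\|e\|^2$. Lemma 3.1 now yields $\dot L\le-c\Delta^4L$. Integrating $\|\dot\theta\|\le C\sqrt L$ proves convergence at the stated rate. Finally, $\|e\|\le C\Delta^{-2}\sqrt L\to0$. $\square$

For $\eta>0$, let $t_1$ be the first time at which $|a|\le\eta$ or $\hat B/a\ge\frac23\hat A$. On $[0,t_1)$ we have $\hat A-\hat B/a\ge\hat A/3$. So $|a|$ decreases with nonzero derivative, and $w$ is a Lipschitz function of $a$ with
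$$\frac{dw}{da}=\frac{D(w)\,g}{p(a)\,(\hat A-\hat B/a)}\quad\text{almost everywhere}. \tag{9}$$

**Lemma A.4 (The flip).** *There is $\kappa\in(0,1]$, depending only on $p,q,M$, with the following property. Let $b\in(0,1]$, $\eta=\kappa b$ and $\varepsilon\le c\mu b$. Then $t_1$ is finite. If*
$$|a_{t_1}|>\eta\qquad\text{or}\qquad\hat B(w_{t_1})\ge b, \tag{10}$$
*then Lemma A.3 applies with $\Delta=c\mu b$ and some $t_2\le C\mu^{-2}\log(2/b)$.*

Proof. Before $t_1$, we have $\frac{d}{dt}\log|a|\le-p(0)\hat A/3\le-c\mu^2$. Hence $t_1\le C\mu^{-2}\log(M/\eta)$.

If $|a_{t_1}|>\eta$, then at time $t_1$,
$$L-L_0=a^2\big(\hat A/2-\hat B/a\big)\le-a^2\hat A/6\le-c\mu^2\eta^2,$$
and we take $t_2=t_1$.

Otherwise $|a_{t_1}|\le\eta$ and $\hat B(w_{t_1})\ge b$. As long as $|a|\le\eta$ and $t\le t_1+1$, we have $\|\dot w\|\le C\eta$. For small $\kappa$ this gives
$$\hat B-\eta\hat A\ge b-C\eta\ge b/2,\qquad\text{so}\qquad\dot a\ge p(0)b/2.$$
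If also $\kappa\le p(0)/4$, then $a$ reaches $\eta$ at some $t_2\le t_1+1$. At that time $L-L_0\le-\eta b/2$. $\square$

## B Proof of Theorem 4.1

It remains to verify (10). The population version of (9) is $dw/da=V(a,w)$, where
$$V=\chi F,\qquad F=\frac{D(w)\,(aw/2-Tv)}{p(a)},\qquad\chi=\frac1{A-B/a}.$$
The factor $\chi$ is not uniformly Lipschitz near the saddles, where $a=B=0$. The next lemma shows that $F$ vanishes fast enough to compensate.

**Lemma B.1.** *For $K\ge1$, let*
$$\Omega_K=\{(a,w):0<|a|\le K,\ \ 1/K\le r\le K,\ \ A-B/a\ge A/4\}.$$
*There is $C$, depending only on $p,q,K$, such that for all $(a,w),(a,w')\in\Omega_K$,*
$$\|V(a,w)\|\le C,\qquad\|V(a,w)-V(a,w')\|\le C\|w-w'\|.$$

Proof. Primes denote values at $w'$. We have $\|w/r-w'/r'\|\le2K\|w-w'\|$ and $|\phi-\phi'|\le\pi K\|w-w'\|$. By (5), the functions $A$, $\sqrt B$ and $Tv$ are therefore $C$-Lipschitz on the annulus. The diagonal matrix $D(w)$ is bounded and Lipschitz in operator norm. Hence $F$ is $C$-Lipschitz in $w$, and (6) gives
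$$\|F\|\le C\big(|a|+\sqrt B\big).$$

On $\Omega_K$ we have $A-B/a\ge(A+B/|a|)/7$. This is clear for $a<0$, and for $a>0$ it follows from $B/a\le3A/4$. Thus
$$0<\chi\le\frac{C|a|}{|a|+B}\le C,$$
which bounds $V$.

By symmetry, assume $B'\le B$. Then $|B-B'|\le C\sqrt B\,\|w-w'\|$, so
$$|\chi-\chi'|\le C\chi\chi'\Big(1+\frac{\sqrt B}{|a|}\Big)\|w-w'\|\le C\,\frac{|a|+\sqrt B}{|a|+B}\,\|w-w'\|.$$
Consequently,
$$\|V-V'\|\le\chi\|F-F'\|+\|F'\|\,|\chi-\chi'|\le C\Big(1+\frac{(|a|+\sqrt B)^2}{|a|+B}\Big)\|w-w'\|.$$
The fraction is at most $2(a^2+B)/(|a|+B)\le2K$. $\square$

For $s>0$ we have
$$\frac{d}{ds}R(sv)=\sum_j\frac{sv_j^2}{q(sv_j)}\ge\frac{s}{q(s)}. \tag{11}$$
So each $Q>0$ determines a unique $\rho>0$ with $R(\rho v)=Q$.

**Lemma B.2 (The exceptional curve).** *For $Q>0$ there is a unique continuous curve $a\mapsto w^\dagger(a,Q)$ on $\mathbb R$ such that $w^\dagger(0,Q)=-\rho v$ and, for $a\ne0$,*
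$$\frac{dw^\dagger}{da}=V(a,w^\dagger),\qquad A-B/a\ge A/2,\qquad R(w^\dagger)=Q+P(a).$$
*The population flow started on this curve converges to $(0,-\rho v)$. For $|a|\le K$ and $Q,Q'\in[1/K,K]$,*
$$\|w^\dagger(a,Q)+\rho v\|\le C|a|,\qquad\|w^\dagger(a,Q)-w^\dagger(a,Q')\|\le C|Q-Q'|, \tag{12}$$
*where $C$ depends only on $p,q,K$. If $v=e_1$, the curve lies on the negative $e_1$-axis.*

Proof. The field $F/\max\{A-B/a,A/4\}$ is bounded near $(0,-\rho v)$ and continuous for $a\ne0$. By Carathéodory's existence theorem (Coddington and Levinson, 1955, Chapter 2), it has a Lipschitz local solution through that point. Along this solution, $\phi=O(|a|)$ and so $B=O(|a|^3)$. For small $a\ne0$ the maximum is thus attained by its first entry, and the solution satisfies $dw/da=V$.

As long as $A-B/a>0$, a solution of $dw/da=V$ is a reparameterized population trajectory on which $|a|$ decreases with time. By Lemma 3.1, $R-P=Q$ along it, and $L$ is nondecreasing in $|a|$. Hence $L\ge L_0$, which by (4) means $A-B/a\ge A/2$. Together with (7), these facts prevent $w$ from approaching $0$ or infinity, and $A-B/a$ from approaching $0$, on bounded intervals of $a$. The solution therefore extends to all $a\in\mathbb R$.

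For $|a|\le K$ and $Q\in[1/K,K]$, the curves lie in one set $\Omega_{K'}$, with $K'$ depending only on $p,q,K$. Lemma B.1 and Grönwall's inequality give uniqueness and (12), since $|\rho-\rho'|\le C|Q-Q'|$ by (11).

The population flow is locally Lipschitz for $w\ne0$, so it follows the curve. There $\frac{d}{dt}\log|a|\le-p(0)A/2$, and hence $a\to0$. The point $(0,-\rho v)$ itself is stationary.

If $v=e_1$, then $B=0$ and $V$ is parallel to $e_1$ on the negative $e_1$-axis. The curve on that axis defined by $R(w)=Q+P(a)$ has all the required properties, so it equals $w^\dagger$. $\square$

**Proof of Theorem 4.1.** By (3), $\mu\ge c$. Set
$$b=c_1\delta^3,\qquad\eta=\kappa b,\qquad\varepsilon=c_2\eta,$$
and work on $E_\varepsilon$. The constants $c_1,c_2\in(0,1]$ will be chosen small, and the constants in the verification of (10) do not depend on them. We may assume $|a_{t_1}|\le\eta$.

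*Comparison with the curve.* On $[0,t_1)$ we have $|a|>\eta$, and
$$\big|(\hat A-\hat B/a)-(A-B/a)\big|\le C\varepsilon/|a|\le Cc_2,\qquad\|g-(aw/2-Tv)\|\le C\varepsilon.$$
Since $\hat A-\hat B/a\ge\hat A/3$, the trajectory lies in $\Omega_C$ when $c_2$ is small. By (9),
$$\Big\|\frac{dw}{da}-V(a,w)\Big\|\le\frac{C\varepsilon}{|a|}.$$
Apply Lemma B.1 and Grönwall's inequality, running from $a_{t_1}$ back to $a_0$. This gives
$$\delta\le\|w_0-w^\dagger(a_0,Q)\|\le C\|w_{t_1}-w^\dagger(a_{t_1},Q)\|+C\varepsilon\log(M/\eta). \tag{13}$$
The inequality is trivial if $t_1=0$.

*From distance to angle.* At time $t_1$ we have $\|w+rv\|\le r\phi$. The function $R$ is even and $\|\nabla R(w)\|\le r/q(0)$, so
$$|R(rv)-Q|\le|R(-rv)-R(w)|+P(a)\le C(\phi+\eta).$$
By (11), $|r-\rho|\le C(\phi+\eta)$. With (12), we obtain $\|w_{t_1}-w^\dagger(a_{t_1},Q)\|\le C(\phi+\eta)$. Inserting this into (13) and using $\varepsilon\le\eta$ yields
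$$\delta\le C\phi+C\eta^{1/3}\le C\phi+Cc_1^{1/3}\delta.$$
For small $c_1$ we conclude that $\phi\ge c\delta$. By (5),
$$\hat B(w_{t_1})\ge c\delta^3-C\varepsilon\ge c_1\delta^3=b,$$
again for small $c_1$. This proves (10).

Lemmas A.4 and A.3, with $\Delta$ of order $\delta^3$, give the time and the rate. Lemma A.1 gives the sample size and the probability, because $\bar\varepsilon^2\ge c\delta^7$. The event $E_\varepsilon$ does not depend on the initialization, and it holds automatically for $n=\infty$. $\square$

## C Proof of Corollary 4.3

A ball of radius $sr_0$ covers at most a fraction $s^{d-1}$ of the sphere of radius $r_0$. Indeed, the covered part lies on the boundary of the intersection of the two balls, and surface area is monotone under inclusion of convex bodies.

Take $s=\zeta^2/8$ and remove the balls of radius $sr_0$ around the $2d$ points $\pm r_0e_j$. This removes probability at most $2ds^{d-1}\le\zeta^d/2$. Every remaining $w_0$ has $\|w_0\|_\infty\le r_1:=(1-s^2/2)r_0$. By (2),
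$$Q\ge Q_0:=r_0^2\int_0^1\Big(\frac{t}{q(tr_1)}-\frac{t}{q(tr_0)}\Big)dt>0,$$
and $Q_0$ does not depend on $d$.

If $v=e_1$, the remaining points have distance at least $(r_0^2-r_1^2)^{1/2}$ from the $e_1$-axis, and hence from $w^\dagger$.

For general $v$ and $d\ge3$, consider the curve
$$\{w^\dagger(a_0,Q):Q_0\le Q\le r_0^2/(2q(0))\}.$$
By (12), its length is at most $C$. For $\delta\le1$, its $\delta$-neighborhood is covered by $C/\delta$ balls of radius $2\delta$, and so has probability at most $C(2\delta/r_0)^{d-2}$. Since $d-2\ge d/3$, a single choice of $\delta$ makes this at most $\zeta^d/2$ for all $d\ge3$.

In both cases, (3) holds with probability at least $1-\zeta^d$, for values of $M$ and $\delta$ that are independent of $d$ and $v$. Theorem 4.1 now applies. Conditioning on the sign of $w_{0,1}$ at most doubles the probability that (3) fails, which we absorb by replacing $\zeta$ with $\zeta/2$. $\square$

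## D Proof of Theorem 4.4

Constants may now depend on $\delta$. We work on $E_\varepsilon$, for a small constant $\varepsilon$ chosen below.

*One step.* Consider a weight $\vartheta=m\omega$. Let $G$ be its entry in $(w^\top g,\,ag)$ and let $\gamma=(m^2-\omega^2)/2$. Since $m^2+\omega^2=2\sqrt{\vartheta^2+\gamma^2}$, one step gives exactly
$$\vartheta^+=\vartheta-\lambda\sqrt{\vartheta^2+\gamma^2}\,G+\tfrac14\lambda^2\vartheta G^2,\qquad\gamma^+=\big(1-\tfrac14\lambda^2G^2\big)\gamma.$$
Put $s_k=\lambda^2\sum_{l<k}\|g_l\|^2$. While the iterates stay bounded and $\lambda$ is small, each $\gamma$ is within $Cs_k$ of its initial value, whatever the reset schedule. Hence
$$\theta_{k+1}=\theta_k-\lambda\big(p(a_k)w_k^\top g_k,\ a_kD(w_k)g_k\big)+O\big(\lambda(\lambda+s_k)\|g_k\|\big). \tag{14}$$
The error is measured in Euclidean norm, with a constant independent of $d$.

*Reaching the teacher.* Let $\bar\theta_t$ be the population flow from $\theta_0$. By Theorem 4.1 and Lemma A.2, it converges to some $\theta_*=(a_*,w_*)$ with $a_*w_*=v$ and $c\le a_*\le C$. Given a small $\nu>0$, there is a time $t_\nu$ after which $\|\bar\theta_t-\theta_*\|\le\nu^2$. This time is uniform over $d$, $v$ and all initializations satisfying (3).

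By (5) and Lemma A.2, the population field is bounded and $C$-Lipschitz on a tube of constant radius around this trajectory. On that tube, the empirical field differs from it by at most $C\varepsilon$. Let $k_0=\lceil t_\nu/\lambda\rceil$. By (14) and the discrete Grönwall inequality, as long as the iterates remain in the tube,
$$\|\theta_k-\bar\theta_{k\lambda}\|\le Ce^{Ct_\nu}(\varepsilon+\lambda),\qquad s_k\le C\lambda(t_\nu+1)\qquad(k\le k_0).$$
Choose $\varepsilon,\lambda_0\le\nu$ so small that both right sides are at most $\nu^2$. By induction the iterates remain in the tube, and $\|\theta_{k_0}-\theta_*\|\le2\nu^2$.

*Contraction.* Suppose that $\|\theta_k-\theta_*\|\le\nu$ and $s_k\le\nu$, and put $e_k=a_kw_k-v$. For small $\nu$ we have $a_k>0$, and (5) gives $\hat T\succeq I/4$. As in the proof of Lemma A.3,
$$g_k^\top e_k\ge\|e_k\|^2/4,\qquad\|g_k\|\le2\|e_k\|.$$
Let $H=p(a_*)w_*w_*^\top+a_*^2D(w_*)$, so that $cI\preceq H\preceq CI$. By (14),
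$$e_{k+1}=e_k-\lambda Hg_k+O(\lambda\nu\|e_k\|).$$
For small $\nu$ it follows that
$$e_{k+1}^\top H^{-1}e_{k+1}\le e_k^\top H^{-1}e_k-\lambda\big(\tfrac12-C\nu\big)\|e_k\|^2\le(1-c\lambda)\,e_k^\top H^{-1}e_k.$$

While the two hypotheses persist, we thus have $\|e_k\|\le C\nu^2e^{-c\lambda(k-k_0)}$. Summing over $k\ge k_0$, the further movement of $\theta_k$ and the further growth of $s_k$ are at most $C\nu^2$. These constants do not depend on $\nu$. Fixing $\nu$ with $(C+2)\nu^2\le\nu$ preserves both hypotheses for all $k\ge k_0$.

The earlier iterates are bounded and $\lambda k_0\le C$, which gives the stated estimates. Lemma A.1 gives the probability. $\square$

## E Proof of Theorem 4.5

**Part (a).** We use the constants of Appendix A and note that $\mu\ge\sqrt\delta$. Let $x$ be the distance from $w$ to the ray, and let $\perp$ denote the coordinates $2,\dots,d$.

By Lemma A.2, there is $c_3>0$ such that $x\le c_3\mu^3$ implies $x<r$. In that region $w_1<0$, $x=\|w_\perp\|=r\sin\phi$ and $x/r^2\le C\mu$. On $E_\varepsilon$, (5) gives
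$$g_\perp=\Big(\frac a2-\frac{x}{2\pi r^2}\Big)w_\perp+O(\varepsilon).$$
Use $s=|a|$ as the clock on $[0,t_1)$. Since $D$ is diagonal, (9) and Lemma A.2 show that in this region
$$\Big|\frac{dx}{ds}\Big|\le C\,\frac{(s+\mu)x+\varepsilon}{\mu^2+s^2}\le C\,\frac{x+\varepsilon/\mu}{\mu+s}.$$
During one stay in the region, $x+\varepsilon/\mu$ therefore changes by a factor of at most $(C/\mu)^C$.

Either $x_{t_1}\ge\min\{\delta,c_3\mu^3\}$, or we apply this bound from the last time at which $x$ had that value. In both cases,
$$x_{t_1}+\varepsilon/\mu\ge c_4\delta^{C_4},$$
with constants that do not depend on $\eta$. If $\varepsilon/\mu$ is at most half the right side, then $r\phi\ge x\ge c_4\delta^{C_4}/2$ at time $t_1$. By (5),
$$\hat B(w_{t_1})\ge c\delta^{3C_4}-C\varepsilon.$$
Take $b$ to be a small multiple of $\delta^{3C_4}$, and $\varepsilon$ a small multiple of $\sqrt\delta\,b$. Then (10) holds, and Lemmas A.4 and A.1 finish the proof.

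**Part (b).** The probability that some label lies in $(0,1/(10n))$ is at most $1/(10\sqrt{2\pi})<0.04$. For $n\ge Cd$, the event $E_{1/4}$ has probability at least $0.99$. So with probability at least $0.9$, the event $E_{1/4}$ holds and every positive label satisfies
$$y_i^2/n\ge h:=1/(100n^3).$$
Work on this event, and assume $r_0\le c_5\tau h$ for a small constant $c_5$.

Suppose that $a$ first vanishes at a finite time $t^*$. Before $t^*$ we have $\dot a\ge0$, so $|a|\le r_0$ and $R(w)\le R(w_0)$. By (7), $r\le Cr_0$ and $Q\le Cr_0^4$. With $G=\hat Tv$, the flow reads
$$\dot w=-|a|\,D(w)\big(G+|a|\hat Sw\big),\qquad\big\||a|\hat Sw\big\|\le Cr_0^2.$$
The first coordinate $G_1=\frac1n\sum_i\xi_iy_i^2$ is nonnegative, and it is at least $h$ whenever $\hat B>0$. Hence $\dot w_1\le Cr_0^2|a|$. Moreover, at almost every time with $\hat B>0$,
$$\frac{d}{dt}\hat B=G^\top\dot w\le-|a|\,\|G\|\big(c\|G\|-Cr_0^2\big)\le-ch^2|a|.$$
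So for some $t'\in[0,t^*]$, the function $\hat B$ is positive on $[0,t')$ and zero on $[t',t^*)$.

Since $\hat B(w_0)\le2r_0$, we get $\int_0^{t'}|a|\,dt\le Cr_0/h^2$. On $[0,t']$ and for small $c_5$, it follows that
$$w_1\le-\tau r_0+Cr_0^3/h^2\le-\tau r_0/2,\qquad P(a)=R(w)-Q\ge c\tau^2r_0^2-Cr_0^4>0.$$
Therefore $t'<t^*$. On $[t',t^*)$ we have $\dot a=-p(a)\hat A\,a$ with a bounded coefficient, so $a$ cannot vanish at $t^*$. This contradiction proves the claim. $\square$
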